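\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kc}{\mathcal{C}_d^{\Pi_k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\Enl}{Enl}
\DeclareMathOperator{\Cyl}{Cyl}

\title[Transporting $k$-wise independence to independence]{How far must the mass of a copula with uniform $k$-marginals be moved to reach independence?}
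\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider $d$ random variables, uniform on $[0,1]$, any $k<d$ of which are independent, and put $\delta=1-k/d$. We show that they can be coupled with independent uniform variables so that the largest displacement of a coordinate has expectation $O(1/d+\delta^2\log(e/\delta))$. Up to the logarithm this is optimal, even for the average displacement. The probability of any increasing event differs from its value under independence by at most a constant times $\sqrt d$ times the same quantity, and this is also optimal up to the logarithm whenever it is nontrivial. Two thresholds follow. If $d-k\le\sqrt{d/\log d}$, the worst Euclidean Wasserstein distance and the worst error for increasing events both have exact order $d^{-1/2}$. Both tend to zero if $d-k=o(d^{3/4}/\sqrt{\log d})$, and they tend to $\infty$ and to $1$, respectively, if $(d-k)/d^{3/4}\to\infty$.
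\end{abstract}

\maketitle

\section{Introduction}

Nelsen and \'Ubeda-Flores \cite{NeUb} asked how close partial independence is to mutual independence. For $d$-dimensional copulas with uniform $(d-1)$-marginals, $d\ge3$, Kokol Bukov\v{s}ek, Stopar and Trutschnig \cite{KST} recently gave two opposite answers. The largest uniform distance $d_\infty$ to the product copula $\Pi_d$ is $2^{-d}$, whereas the largest $D_1$-distance is $\frac13$, the value for complete dependence. The first metric only sees orthants, and the second can be made maximal by an arbitrarily small displacement of mass. So neither tells us whether such a random vector is a small perturbation of an independent one, or whether a general Lipschitz or monotone statistic can notice the difference.

We study these questions for the family $\kc$ of $d$-dimensional copulas with uniform $k$-marginals, for all $1\le k<d$. Write
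$$
r=d-k,\qquad \delta=\frac rd,\qquad \omega=\frac1d+\delta^2,\qquad \omega^*=\frac1d+\delta^2\log\frac e\delta .
$$
Let $W_{\ell_p}$ be the Wasserstein distance of order one for the norm $\|\cdot\|_p$, and let $d_\uparrow$ be the largest difference between the probabilities of an increasing event. Our main results say that, with absolute constants $c,C>0$ and for every $p\in[1,\infty]$,
$$
c\,d^{1/p}\,\omega\ \le\ \sup\Big\{W_{\ell_p}(A,\Pi_d):\,A\in\kc\Big\}\ \le\ C\,d^{1/p}\,\omega^*
$$
and
$$
c\min\{1,\sqrt d\,\omega\}\ \le\ \sup\Big\{d_\uparrow(A,\Pi_d):\,A\in\kc\Big\}\ \le\ C\sqrt d\,\omega^* .
$$
We also give a coupling with an exponentially small exceptional probability. The upper bound for increasing events extends to $k$-wise independent real random variables with arbitrary distributions.

The bounds match up to constants for $r\le\sqrt{d/\log d}$. In particular, every vector of the kind studied in \cite{KST}, completely dependent or not, becomes independent after a displacement of order $1/d$ in each coordinate, and giving up $\sqrt{d/\log d}$ degrees of independence does not change this order. For the Euclidean distance and for increasing events, closeness to independence is lost at $r=d^{3/4}$, up to a factor $\sqrt{\log d}$. We do not remove the logarithm. Remark \ref{rem:log} shows what its removal would imply for error-correcting codes.

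Redrawing $r$ coordinates gives the obvious estimate $W_{\ell_2}\le\sqrt r$, which does not tend to zero even for $r=1$. We know of no earlier estimate of the correct order for either supremum. The case $k=d-1$ is studied under the Wasserstein metric, with different aims, in \cite{DFT}, and the bivariate copulas farthest from independence in quadratic Wasserstein distance are the subject of \cite{An}. The closest earlier work concerns bits. Tiet\"av\"ainen \cite{Ti} and Bazzi \cite{Ba} bound the Hamming covering radius of $k$-wise independent distributions. Benjamini, Gurel-Gurevich and Peled \cite{BGP} ask how much independence particular monotone Boolean functions require, and obtain the order $d^{-1/2}$ for majority when $k=d-1$.

Several ideas in the proofs are borrowed. Adding noise to a $k$-wise independent vector is the theme of \cite{HLV}. Lemma \ref{lem:plotkin} is a version of Plotkin's averaging argument \cite{Pl}; it uses $L^2$-estimates in the manner of Navon and Samorodnitsky \cite{NS}, and Nash's idea \cite{Na} of bounding a coarse part by an $L^1$-norm. The lower bound uses a random support, as in the Gilbert--Varshamov bound and in \cite{AH}, and repairs the marginals by a small correction, as in \cite{AGM}.

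Section 2 fixes notation. Section 3 treats, in this order, the coupling, the construction of distant copulas, the Wasserstein distances and increasing events.

\section{Notation and Preliminaries}

We keep the notation $r,\delta,\omega,\omega^*$ and write $[d]=\{1,\dots,d\}$. The letters $c,C$ stand for positive absolute constants that may change from line to line. The probability measure of a copula $A$ is $\mu_A$, and $\bX\sim A$ means that $\bX$ has law $\mu_A$. We write $\lambda=\mu_{\Pi_d}$ for Lebesgue measure on $[0,1]^d$. For a signed measure $\nu$ we put $\nu(F)=\int F\,d\nu$ and $\|\nu\|=|\nu|([0,1]^d)$. Norms of functions refer to $\lambda$. The measures $\mu_A$ with $A\in\kc$ are called \emph{$k$-uniform}.

A set $U\subseteq[0,1]^d$ is \emph{increasing} if $\bx\in U$ and $\bx\le\by\in[0,1]^d$ (coordinatewise) imply $\by\in U$. The smallest increasing set containing $B$ is denoted by $B^\uparrow$; it is compact if $B$ is. We define
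\begin{align*}
W_{\ell_p}(A,\Pi_d)&=\inf\big\{\E\|\bX-\bY\|_p:\ \bX\sim A,\ \bY\sim\Pi_d\big\},\\
d_\uparrow(A,\Pi_d)&=\sup\big\{|\mu_A(U)-\lambda(U)|:\ U\text{ increasing and Borel}\big\}.
\end{align*}
For compact $B$, the closed $\ell_\infty$-neighbourhood of radius $\eta$ in $[0,1]^d$ is denoted by $B^\eta$, and the closed $\ell_1$-neighbourhood of radius $\rho$ by $B_\rho$.

We use two classical duality results, see \cite[Chapter 11]{Du}. By the Kantorovich--Rubinstein theorem, $W_{\ell_p}(A,\Pi_d)$ is the supremum of $\mu_A(F)-\lambda(F)$ over all $F$ that are $1$-Lipschitz for $\|\cdot\|_p$. By Strassen's theorem, if $\mu_A(B)\le\lambda(B^\eta)+\varepsilon$ for all compact $B$, then there are $\bX\sim A$ and $\bY\sim\Pi_d$ with $\PP(\|\bX-\bY\|_\infty>\eta)\le\varepsilon$.

We also use two tail bounds, see \cite{BLM}. A binomial variable with $k$ trials exceeds its mean by $u\ge0$ with probability at most $e^{-2u^2/k}$ (Hoeffding). If $\zeta_l\le b$ are independent and $\sum\E\zeta_l^2\le\sigma^2$, then $\sum\zeta_l$ exceeds its mean by $u$ with probability at most $\exp(-u^2/(2\sigma^2+2bu/3))$ (Bernstein).

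Let $I\subseteq[0,1]$ be a closed interval. Its \emph{$n$-cells} are the $n$ closed intervals of equal length that tile it; for $n=\infty$ there are none. For compact $B\subseteq[0,1]^d$, $\bn\in(\mathbb N\cup\{\infty\})^d$ and $\eta>0$ we define two compact sets.
\begin{itemize}
\item $\Sat_{I,\bn}(B)$ consists of all $\by$ for which there is $\bx\in B$ such that, for each $i$, either $x_i=y_i$, or $x_i$ and $y_i$ lie in a common $n_i$-cell of $I$.
\item $\Enl_{I,\eta}(B)$ consists of all $\by$ for which there is $\bx\in B$ such that, for each $i$, either $x_i=y_i$, or $x_i,y_i\in I$ and $|x_i-y_i|\le\eta$.
\end{itemize}
Thus $\Enl_{I,\eta}(B)\subseteq B^\eta$. For $S\subseteq[d]$, the cylinder $\Cyl_S(B)$ consists of the points that agree with some point of $B$ outside $S$. It equals $\Sat_{[0,1],\bn}(B)$ with $n_i=1$ on $S$ and $n_i=\infty$ elsewhere.

Finally we introduce two Markov operators on measures. Put
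$$
M=[\tfrac1{32},\tfrac{31}{32}],\qquad T=[0,1]\setminus M .
$$
The operator $R_i$ redraws $x_i$ uniformly from $[0,1]$. The operator $K_{i,n}$ leaves $x_i$ unchanged if $x_i\in T$, and otherwise redraws it uniformly from the $n$-cell of $M$ containing it (the left one in case of a tie). We write $R_S=\prod_{i\in S}R_i$ and $K_\bn=\prod_iK_{i,n_i}$. A probability measure $\mu$ is $k$-uniform if and only if $R_S\mu=\lambda$ whenever $|S|=r$. Both $R_i$ and $K_{i,n}$ act on one coordinate and preserve its uniform distribution, so they preserve $k$-uniformity. On densities in $L^2(\lambda)$ they are commuting orthogonal projections. Every $g\in L^2(\lambda)$ therefore has the orthogonal (Hoeffding) decomposition
$$
g=\sum_{J\subseteq[d]}g_J,\qquad g_J=\prod_{i\in J}(1-R_i)\prod_{i\notin J}R_i\,g,\qquad\text{and}\qquad R_Sg=\sum_{J\cap S=\emptyset}g_J .
$$

\section{Main results}

The quantities to be estimated are
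\begin{align*}
\Delta_p(d,k)&=\sup\big\{W_{\ell_p}(A,\Pi_d):\,A\in\kc\big\},\\
\Delta_\uparrow(d,k)&=\sup\big\{d_\uparrow(A,\Pi_d):\,A\in\kc\big\}.
\end{align*}
The upper bounds rest on two facts. First, a $k$-uniform measure becomes nearly uniform when a fraction of about $\delta\log(1/\delta)$ of its coordinates is redrawn within cells of length about $\delta$, and a few coordinates are redrawn completely. Second, such occasional moves add no more volume to a set than moving \emph{every} coordinate by the mean cell length. We begin with the second fact.

\begin{lemma}\label{lem:round}
Let $n_1,\dots,n_d$ be independent random elements of $\mathbb N\cup\{\infty\}$ with $\E(1/n_i)\le\eta$. Then for every closed interval $I\subseteq[0,1]$ and every compact $B\subseteq[0,1]^d$,
$$
\E\,\lambda\big(\Sat_{I,\bn}(B)\big)\le\lambda\big(\Enl_{I,\eta}(B)\big).
$$
\end{lemma}

\begin{proof}
Let first $d=1$. If $B\cap I=\emptyset$, neither operation changes $B$. Otherwise $I\setminus B$ has countably many components, each of them an interval $J$ with $e_J\in\{1,2\}$ endpoints in $B$. Saturation covers a part of $J$ of length at most $\min\{|J|,e_J/n_1\}$, and enlargement covers a part of length exactly $\min\{|J|,e_J\eta\}$. Apply Jensen's inequality to the concave function $u\mapsto\min\{|J|,e_Ju\}$ and sum over $J$.

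For general $d$, each operation is a composition of $d$ operations acting on single coordinates, and operations on different coordinates commute. We replace the saturations by enlargements one coordinate at a time. When treating coordinate $i$, condition on $(n_j)_{j\ne i}$, perform the operation on coordinate $i$ last, and apply the one-dimensional case to each section in direction $i$. By Fubini's theorem the replacement does not decrease the expected volume.
\end{proof}

The operators $K_{i,n}$ do not touch coordinates in $T$, which will be essential for increasing events. To control these coordinates we work on
$$
G=\big\{\bx\in[0,1]^d:\ \#\{i:x_i\in T\}\le d/4\big\}.
$$
Restriction to $G$ commutes with every $K_{i,n}$. Suppose that $\delta\le10^{-4}$. A point outside $G$ has more than $d/5$ of its first $k$ coordinates in $T$, and $T$ has length $\frac1{16}$. So Hoeffding's inequality gives
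\begin{equation}\label{eq:G}
\mu(G^c)\le e^{-d/30}\qquad\text{for every $k$-uniform }\mu .
\end{equation}

\begin{lemma}\label{lem:plotkin}
Let $\delta\le10^{-4}$ and $q=\lfloor1/(16\delta)\rfloor$. Let $\mu$ be $k$-uniform, and suppose that $(\mu-\lambda)|_G$ has a bounded density $g$. If $S=\{i_1,\dots,i_m\}$, where the $m\ge0$ indices are independent and uniform on $[d]$, then
\begin{equation}\label{eq:erase}
\E\|R_Sg\|_2^2\le\delta^m\|g\|_2^2+e^{-d/40}.
\end{equation}
Moreover,
\begin{equation}\label{eq:contract}
\frac1d\sum_{i=1}^d\|K_{i,q}\,g\|_2^2\le\tfrac12\|g\|_2^2+20q .
\end{equation}
\end{lemma}

\begin{proof}
Let $D\subseteq[d]$ with $|D|=r$. Since $R_D(\mu-\lambda)=0$, the function $R_Dg$ is the density of $R_D(\lambda|_{G^c})-R_D(\mu|_{G^c})$. Both measures are dominated by $\lambda$ and have mass at most $e^{-d/30}$. Hence $\|R_Dg\|_2^2\le\|R_Dg\|_1\le2e^{-d/30}$. Each $J$ with $|J|\le k$ is disjoint from some such $D$, so
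$$
\sum_{|J|\le k}\|g_J\|_2^2\le2\binom dre^{-d/30}\le\exp\Big(d\delta\log\frac{e^2}\delta-\frac d{30}\Big)\le e^{-d/40}.
$$
As $\E\|R_Sg\|_2^2=\sum_J(1-|J|/d)^m\|g_J\|_2^2$, this proves \eqref{eq:erase}.

Next let $h\ge-1$ be a bounded function on $[0,1]$, so that $\int|h|\le\int h+2$. Let $\bar h$ arise from $h$ by averaging over the $q$-cells of $M$. These have length at least $1/(2q)$, and therefore
$$
\int\bar h^2\le\int_Th^2+2q\Big(\int|h|\Big)^2\le\int_Th^2+4q\Big(\int h\Big)^2+16q .
$$
Since $g\ge-1$, we may apply this to the sections of $g$ in direction $i$ and obtain
$$
\|K_{i,q}\,g\|_2^2\le\int\one_T(x_i)\,g^2\,d\lambda+4q\|R_ig\|_2^2+16q .
$$
Now average over $i$. The first term contributes at most $\frac14\|g\|_2^2$, because $g$ vanishes outside $G$. By \eqref{eq:erase} with $m=1$, the second contributes at most $\frac14\|g\|_2^2+4q$.
\end{proof}

\begin{proposition}\label{prop:smooth}
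Let $\delta\le10^{-4}$. There are independent, identically distributed random positive integers $n_1,\dots,n_d$ with
$$
\eta:=\E(1/n_1)\le C\delta^2\log(e/\delta)
$$
and the following property. Let $\mu$ be $k$-uniform, and let $S=\{i_1,\dots,i_m\}$ be as in Lemma \ref{lem:plotkin} and independent of $\bn$. Then
\begin{equation}\label{eq:beta}
\E\|R_SK_\bn\mu-\lambda\|\le\beta_m:=\min\big\{2,\ 3\delta^{(m-1)/2}+3e^{-d/80}\big\},
\end{equation}
and every compact $B\subseteq[0,1]^d$ satisfies
\begin{equation}\label{eq:sets}
\mu(B)\le\E\,\lambda\big((\Cyl_SB)^\eta\big)+\beta_m .
\end{equation}
\end{proposition}

\begin{proof}
Let $q$ be as in Lemma \ref{lem:plotkin} and put $\mu_0=\prod_iK_{i,q^2}\,\mu$. The set $G$ is the disjoint union of the sets $G_J=\{\bx:x_i\in T\Leftrightarrow i\in J\}$ with $|J|\le d/4$. Given such a $J$, choose $D$ disjoint from $J$ with $|D|=r$. The $q^2$-cells have length at least $1/(2q^2)$, so
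$$
\prod_{i\in D}K_{i,q^2}(\mu|_{G_J})\le(2q^2)^rR_D\mu=(2q^2)^r\lambda .
$$
The remaining operators preserve this bound and the set $G_J$. Thus $(\mu_0-\lambda)|_G$ has a density $g_0$ with $|g_0|\le(2q^2)^r$.

We now perform $N=\lceil8r\log(2q^2)\rceil$ independent rounds. In each round every index $i$ is selected independently with probability $1/d$, and $K_{i,q}$ is applied for all selected $i$. Let $\mu_j$ be the $k$-uniform measure obtained after $j$ rounds, and let $g_j$ be the density of $(\mu_j-\lambda)|_G$. In each round the selection is nonempty with probability at least $\frac12$, and in that case a uniformly chosen selected index is uniform on $[d]$. The other projections cannot increase the norm. So \eqref{eq:contract} yields
$$
\E\|g_{j+1}\|_2^2\le\tfrac34\,\E\|g_j\|_2^2+20q,
$$
and consequently $\E\|g_N\|_2^2\le(\frac34)^N(2q^2)^{2r}+80q\le81q$.

Put $n_i=q$ if $i$ was ever selected, and $n_i=q^2$ otherwise. Then $\mu_N=K_\bn\mu$, the $n_i$ are independent and identically distributed, and
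$$
\E(1/n_1)\le\frac1{q^2}+\frac N{dq}\le C\delta^2\log(e/\delta).
$$
By \eqref{eq:G} and \eqref{eq:erase},
$$
\E\|R_S\mu_N-\lambda\|\le\E\|R_Sg_N\|_2+2e^{-d/30}\le\big(81q\delta^m+e^{-d/40}\big)^{1/2}+2e^{-d/30},
$$
which gives \eqref{eq:beta}.

The redrawing $R_SK_\bn$ takes each point of $B$ into $B'=\Sat_{M,\bn}(\Cyl_SB)$. Hence
$$
\mu(B)\le(R_SK_\bn\mu)(B')\le\lambda(B')+\|R_SK_\bn\mu-\lambda\| .
$$
Taking expectations and applying Lemma \ref{lem:round} conditionally on $S$ gives \eqref{eq:sets}.
\end{proof}

Since $\delta\ge1/d$, we have $\beta_9\le C\delta^4$, which will be used twice below.

\begin{theorem}\label{thm:coupling}
Let $1\le k<d$, $A\in\kc$ and $t\ge1$. There are $\bX\sim A$ and $\bY\sim\Pi_d$ on a common probability space such that
$$
\PP\Big(\max_{i\in[d]}|X_i-Y_i|>C\Big(\frac td+\delta^2\log\frac e\delta\Big)\Big)\le e^{-t}.
$$
\end{theorem}

\begin{proof}
For $C$ large enough the assertion is trivial unless $\delta\le10^{-4}$ and $t\le d/320$, which we assume. In \eqref{eq:sets} let $m$ be a Poisson variable with mean $8t$. Then the events $\{i\in S\}$ are independent, each with probability at most $8t/d$. Since $(\Cyl_SB)^\eta=\Cyl_S(B^\eta)$, Lemma \ref{lem:round} with $I=[0,1]$ gives
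$$
\mu_A(B)\le\lambda\big(B^{\eta+8t/d}\big)+\E\beta_m
$$
for all compact $B$. We have $\beta_m\le6\cdot2^{-m}+3e^{-d/80}$ and $\E2^{-m}=e^{-4t}$. Therefore $\E\beta_m\le9e^{-4t}\le e^{-t}$, and Strassen's theorem completes the proof.
\end{proof}

\begin{example}\label{ex:sum}
Two familiar copulas with uniform $(d-1)$-marginals account for the term $t/d$.

(a) Let $X_1,\dots,X_{d-1}$ be independent and uniform, and let $X_d=-\sum_{i<d}X_i \bmod 1$, as in \cite{KST}. The mass lies on $B=\{\bx:\sum_i x_i\in\mathbb Z\}$. Under $\lambda$ the sum of the coordinates is uniform modulo $1$, so $\lambda(B_{1/8})\le\frac14$.

(b) Consider the uniform distribution on the points that have an even number of coordinates above $\frac12$. For $u<\frac12$, a uniform point of the cube has $\ell_\infty$-distance greater than $u$ from this set with probability $\frac12(1-2u)^d$. So an exponential tail on the scale $1/d$ cannot be avoided.
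\end{example}

To account for the term $\delta^2$ we need a different copula, which puts almost all its mass on a sparse random union of $\ell_1$-balls. We build it on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, represented for the moment by $[-\frac12,\frac12)^d$. The next lemma says that the $k$-marginals of one ball are also those of a much smaller function.

\begin{lemma}\label{lem:ball}
Let $L=e^{-10}r$ and $V=\{\bz\in[-\frac14,\frac14]^d:\|\bz\|_1\le L\}$. Let $v_0$ be the volume of $V$, and let $v=(2L)^d/d!$ be the volume of the $\ell_1$-ball of radius $L$ in $\mathbb R^d$. Then
\begin{equation}\label{eq:vol}
e^{-r/2}v\le v_0\le v\le e^{-2r}.
\end{equation}
There is a function $H$ on $\mathbb T^d$ such that $\one_V-H$ integrates to zero over any $r$ of the coordinates, and
$$
\|H\|_\infty\le e^{-4r},\qquad\|H\|_2^2\le e^{-4r}v .
$$
\end{lemma}

\begin{proof}
Put $s=L/d\le e^{-10}$. Clearly $v_0\le v\le(2es)^d\le e^{-2r}$. Let $\mathbf Z$ be uniform on the full ball and put $N_i=\lfloor4|Z_i|\rfloor$. Moving the $i$-th coordinate towards $0$ by $N_i/4$, for every $i$, embeds each level set of $(N_1,\dots,N_d)$ into $V$ up to a null set and preserves volume. So each value of this vector has probability at most $v_0/v$. Also
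$$
\E N_i=\sum_{j\ge1}\Big(1-\frac j{4L}\Big)_+^d\le\frac1{e^{1/(4s)}-1}\le32s^2 .
$$
The weights $\prod_i(1-s)s^{j_i}$, $j_1,\dots,j_d\ge0$, sum to one. Hence, by Jensen's inequality,
$$
\frac{v_0}v\ge\E\prod_{i=1}^d(1-s)s^{N_i}\ge(1-s)^ds^{32s^2d}\ge e^{-14L}\ge e^{-r/2}.
$$

Let $w(z)=2$ for $|z|>\frac14$ and $w(z)=0$ otherwise; this is a probability density on $\mathbb T$. Define commuting operators by $(Q_if)(\bz)=w(z_i)\int f\,dz_i$, write $Q_S=\prod_{i\in S}Q_i$, and set
$$
H=\sum_{|J|\ge r}Q_J\prod_{i\notin J}(1-Q_i)\,\one_V .
$$
Then $\one_V-H$ is the same sum taken over $|J|<r$. Any $r$ coordinates include one outside such a $J$, and $(1-Q_i)f$ integrates to zero in $z_i$. This proves the claim about integrals.

Expanding the products gives $H=\sum_{|S|\ge r}c_SQ_S\one_V$ with $|c_S|\le2^{|S|}$. The function $Q_S\one_V$ vanishes unless $S=\{i:|z_i|>\frac14\}$, so at each point at most one term is nonzero. For $|S|=j$, the volume formula for $j$-dimensional balls gives
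$$
0\le Q_S\one_V(\bz)\le\frac{2^j}{j!}\Big(L-\sum_{i\notin S}|z_i|\Big)_+^j\ \prod_{i\in S}w(z_i).
$$
It follows that
$$
\|H\|_\infty\le\max_{j\ge r}\frac{(8L)^j}{j!}\le\max_{j\ge r}(8e^{-9})^j\le e^{-4r}.
$$
From $\int w^2=2$ and $\int_{\mathbb R^n}(L-\|\mathbf u\|_1)_+^a\,d\mathbf u=2^nL^{n+a}a!/(n+a)!$ we also obtain
$$
\|Q_S\one_V\|_2^2\le v\,(4L)^j\binom{2j}j\frac{d!}{(d+j)!}\le v\,(16s)^j .
$$
Therefore
$$
\|H\|_2^2\le v\sum_{j\ge r}\binom dj(64s)^j\le v\sum_{j\ge r}(64e^{-9})^j\le e^{-4r}v . \qedhere
$$
\end{proof}

\begin{proposition}\label{prop:far}
There is an absolute constant $r_0$ such that the following holds.
\begin{enumerate}
\item[(i)] If $r\ge\max\{r_0,\sqrt d\}$ and $\rho=e^{-10}r^2/d$, there are $A\in\kc$ and a compact set $B$ with $\mu_A(B)\ge1-e^{-r/4}$ and $\lambda(B_\rho)\le e^{-r/4}$.
\item[(ii)] For all $1\le k<d$ there are $A\in\kc$, a compact set $B$ and $\rho\ge c\,d\,\omega$ with $\mu_A(B)\ge\frac34$ and $\lambda(B_\rho)\le\frac14$.
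\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $N=\lceil e^{-2r}/v_0\rceil$, so that $e^{-2r}\le Nv_0\le2e^{-2r}$ by \eqref{eq:vol}. Choose independent uniform points $\by_1,\dots,\by_N\in\mathbb T^d$. Identify $\mathbb T^d$ with $[0,1)^d$ and divide it into cubes of side $d^{-2}$. Let $g$ and $h$ be obtained by averaging
$$
\frac1{Nv_0}\sum_{l=1}^N\one_V(\,\cdot-\by_l)\qquad\text{and}\qquad\frac1{Nv_0}\sum_{l=1}^NH(\,\cdot-\by_l),
$$
respectively, over each cube. Then $g$ is a probability density. Averaging over cubes commutes with integrating out coordinates, so $g-h$ integrates to zero over any $r$ coordinates.

Since $\int H=v_0$, the value of $h$ on a fixed cube has mean $1$. It is a sum of independent variables $\zeta_l$, and Lemma \ref{lem:ball} gives
$$
\zeta_l\le\frac{\|H\|_\infty}{Nv_0}\le e^{-2r},\qquad\sum_l\E\zeta_l^2\le\frac{\|H\|_2^2}{Nv_0^2}\le e^{-r}.
$$
Put $\varepsilon=e^{-r/4}$. By Bernstein's inequality the value exceeds $1+\varepsilon$ with probability at most $\exp(-e^{r/2}/3)$. As $d\le r^2$, the number of cubes is $d^{2d}\le\exp(4r^2\log r)$. For $r_0$ large we can thus fix the points $\by_l$ so that $h\le1+\varepsilon$ everywhere. Then
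$$
f=1+\frac{g-h}{1+\varepsilon}\ \ge\ \frac g{1+\varepsilon}\ \ge\ 0
$$
is the density of a copula $A\in\kc$. Let $B$ be the union of the closures of the cubes on which $g>0$. Then $\mu_A(B)\ge1/(1+\varepsilon)\ge1-\varepsilon$.

The cubes have $\ell_1$-diameter $1/d$. So on the torus each point of $B_\rho$ lies within $\ell_1$-distance $L+\rho+1/d$ of some $\by_l$. Since $d\rho/L=r$, we get for $r_0$ large
$$
\lambda(B_\rho)\le Nv\Big(1+\frac{\rho+1/d}L\Big)^d\le2e^{-3r/2}\,e^{r+1/L}\le e^{-r/4}.
$$

(ii) If $r\ge\max\{r_0,\sqrt d\}$, this follows from (i). Otherwise $d\omega=1+r^2/d$ is bounded by an absolute constant, and we use Example \ref{ex:sum}(a).
\end{proof}

\begin{theorem}\label{thm:W}
For all $1\le k<d$ and $p\in[1,\infty]$,
$$
c\,d^{1/p}\,\omega\le\Delta_p(d,k)\le C\,d^{1/p}\,\omega^* .
$$
\end{theorem}

\begin{proof}
Since $d^{1/p-1}\|\cdot\|_1\le\|\cdot\|_p\le d^{1/p}\|\cdot\|_\infty$, it suffices to prove the lower bound for $p=1$ and the upper bound for $p=\infty$.

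Take $A,B,\rho$ from Proposition \ref{prop:far}(ii). In any coupling of $\bX\sim A$ and $\bY\sim\Pi_d$ we have $\bX\in B$ and $\bY\notin B_\rho$ with probability at least $\frac12$. Thus $W_{\ell_1}(A,\Pi_d)\ge\rho/2$.

For the upper bound we may assume $\delta\le10^{-4}$. Let $\mu$ be $k$-uniform and let $F$ be $1$-Lipschitz for $\|\cdot\|_\infty$. After adding a constant, $0\le F\le1$. Let $F_S(\bx)$ be the maximum of $F$ over the points that agree with $\bx$ outside $S$; this function is again $1$-Lipschitz. We have $F_{\{i\}}-F\le\int_0^1|\partial_iF|\,dx_i$, and $\sum_i|\partial_iF|\le1$ almost everywhere. So maximizing over a uniformly chosen coordinate raises $\lambda(F)$ by at most $1/d$ on average. For $S=\{i_1,\dots,i_9\}$, iteration gives $\E\lambda(F_S)\le\lambda(F)+9/d$.

Apply \eqref{eq:sets} with $m=9$ to $B=\{F\ge u\}$, noting that $(\Cyl_SB)^\eta\subseteq\{F_S\ge u-\eta\}$. Integration over $u\in[0,1]$ yields
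$$
\mu(F)\le\E\lambda(F_S)+\eta+\beta_9\le\lambda(F)+C\omega^* .
$$
The Kantorovich--Rubinstein theorem now gives the result.
\end{proof}

For increasing events, maximizing over a whole coordinate is too expensive: it turns $\{\max_ix_i\ge1-1/d\}$ into the entire cube. The next lemma replaces this step.

\begin{lemma}\label{lem:mono}
Let $\mu$ be $k$-uniform with $k\ge d/2+1$, and let $S=\{i_1,\dots,i_9\}$ with independent uniform indices. Then every increasing Borel set $U$ satisfies
$$
|\mu(U)-\lambda(U)|\le\frac C{\sqrt d}+C\,\E\|R_S\mu-\lambda\|^{1/2}.
$$
\end{lemma}

\begin{proof}
Put $\nu=\mu-\lambda$ and $\chi_J(\bx)=\prod_{i\in J}\one_T(x_i)$. Define
$$
\alpha(\mu)=\sup4^{|J|}\,|\nu(\chi_JF)|,
$$
where $|J|\le d/2$ and $F$ runs over the Borel functions $[0,1]^d\to[0,1]$ that are nondecreasing in each variable. If $|J|\le k$, both $\mu(\chi_JF)$ and $\lambda(\chi_JF)$ lie in $[0,16^{-|J|}]$, so
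\begin{equation}\label{eq:chi}
|\nu(\chi_JF)|\le\min\{16^{-|J|},\|\nu\|\}.
\end{equation}
In particular $\alpha(\mu)\le\|\nu\|^{1/2}$.

Fix $F$ and $J$ with $j=|J|\le d/2$. For $i\notin J$ let $F_i^+$ and $F_i^-$ arise from $F$ by setting $x_i=\frac{31}{32}$ and $x_i=\frac1{32}$, respectively. We have
$$
\chi_JF=\chi_JF_i^++\chi_{J\cup\{i\}}(F-F_i^+)-\chi_J\one_M(x_i)(F_i^+-F),
$$
and we integrate the three terms against $\nu$. The first does not depend on $x_i$, so its integral is at most $4^{-j}\alpha(R_i\mu)$. The integral of the second is at most $2\cdot4^{-j-1}(\alpha(\mu)+2^{-d})$; this follows from the definition of $\alpha$ if $j+1\le d/2$, and from \eqref{eq:chi} otherwise. The third term, including its sign, lies between $-\chi_J(F_i^+-F_i^-)$ and $0$, and $\nu\ge-\lambda$. Altogether,
\begin{equation}\label{eq:rec}
4^j\nu(\chi_JF)\le\alpha(R_i\mu)+\tfrac12\big(\alpha(\mu)+2^{-d}\big)+4^j\lambda\big(\chi_J(F_i^+-F_i^-)\big).
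\end{equation}
The same decomposition with $F_i^-$ in place of $F_i^+$ gives this bound for $-4^j\nu(\chi_JF)$.

Let $\psi=\one_{(31/32,1]}-\one_{[0,1/32)}$. Monotonicity gives $F_i^+-F_i^-\le32\int F\psi(x_i)\,dx_i$. The function $\sum_{i\notin J}\psi(x_i)$ has $L^2$-norm $\frac14\sqrt{d-j}$. Applying the Cauchy--Schwarz inequality with $(x_i)_{i\in J}$ fixed, we get
$$
\sum_{i\notin J}\lambda\big(\chi_J(F_i^+-F_i^-)\big)\le16^{-j}\cdot8\sqrt{d-j}.
$$
Average \eqref{eq:rec} over the $d-j\ge d/2$ indices $i\notin J$, take the supremum over $F$ and $J$, and absorb $\frac12\alpha(\mu)$ into the left side. This gives
$$
\alpha(\mu)\le\frac4d\sum_{i=1}^d\alpha(R_i\mu)+\frac{25}{\sqrt d}.
$$
Each $R_i\mu$ is $k$-uniform, so we may use this inequality nine times in succession. The lemma follows from $\alpha(R_S\mu)\le\|R_S\mu-\lambda\|^{1/2}$ and $|\nu(U)|\le\alpha(\mu)$.
\end{proof}

\begin{theorem}\label{thm:mono}
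For all $1\le k<d$,
$$
c\min\{1,\sqrt d\,\omega\}\le\Delta_\uparrow(d,k)\le C\sqrt d\,\omega^* .
$$
Moreover, $\Delta_\uparrow(d,k)\to1$ whenever $(d-k)/d^{3/4}\to\infty$.
\end{theorem}

\begin{proof}
For the upper bound we may assume $\delta\le10^{-4}$ and $64\eta\sqrt d\le1$, with $\bn$ and $\eta$ as in Proposition \ref{prop:smooth}. The reflection $x_i\mapsto1-x_i$ of all coordinates preserves $k$-uniformity and maps the complement of an increasing set to an increasing set. So it suffices to bound $\mu(U)-\lambda(U)$ from above for $k$-uniform $\mu$. By inner regularity we may take $U$ compact, since $B\subseteq U$ implies $B^\uparrow\subseteq U$.

The set $U_\bn=\Sat_{M,\bn}(U)$ is increasing. Indeed, if $\bx\in U$ witnesses $\by\in U_\bn$ and $\by'\ge\by$, then the coordinatewise maximum of $\bx$ and $\by'$ witnesses $\by'\in U_\bn$. We have $\mu(U)\le(K_\bn\mu)(U_\bn)$. Apply Lemma \ref{lem:mono} to $K_\bn\mu$ and take expectations. By Lemma \ref{lem:round}, \eqref{eq:beta} and Jensen's inequality,
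\begin{equation}\label{eq:up}
\mu(U)\le\lambda\big(\Enl_{M,\eta}(U)\big)+\frac C{\sqrt d}+C\delta^2 .
\end{equation}
Let $\varphi$ be the increasing homeomorphism of $[0,1]$ that equals $x+\eta$ on $M$ and is affine on each component of $T$. If $\by\in\Enl_{M,\eta}(U)$, then $(\varphi(y_1),\dots,\varphi(y_d))\in U$. The image of the uniform distribution under $\varphi$ has a density $f$ with $|f-1|\le64\eta$. Hence
$$
\lambda\big(\Enl_{M,\eta}(U)\big)-\lambda(U)\le\|f^{\otimes d}-1\|_2\le\big((1+(64\eta)^2)^d-1\big)^{1/2}\le C\eta\sqrt d .
$$
Together with \eqref{eq:up}, this proves the upper bound.

For the lower bound take $A,B,\rho$ from Proposition \ref{prop:far}(ii). Put $\gamma=d_\uparrow(A,\Pi_d)$ and $\sigma(\bx)=\sum_ix_i-d/2$, and let $P_u=\{u\le\sigma\le u+\rho\}$. The set
$$
(B\cap\{\sigma\ge u\})^\uparrow\setminus\{\sigma>u+\rho\}
$$
can be written as the difference of two nested increasing sets. It contains $B\cap P_u$. It is contained in $B_\rho\cap P_u$, because $\|\by-\bx\|_1=\sigma(\by)-\sigma(\bx)$ for $\by\ge\bx$. Therefore
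$$
2\gamma\ge\mu_A(B\cap P_u)-\lambda(B_\rho\cap P_u).
$$
Chebyshev's inequality under $\lambda$ gives $\mu_A(|\sigma|>\sqrt d)\le\frac1{12}+2\gamma$. Integrating the last display over $u\in[-\sqrt d-\rho,\sqrt d]$, we find
$$
2\gamma\,(2\sqrt d+\rho)\ge\rho\,\big(\tfrac34-\tfrac1{12}-2\gamma-\tfrac14\big).
$$
Thus $\gamma\ge\rho/(10(\sqrt d+\rho))\ge c\min\{1,\sqrt d\,\omega\}$.

Finally let $r/d^{3/4}\to\infty$. Since $\Delta_\uparrow(d,1)\ge\Delta_\uparrow(d,2)$, we may assume $k\ge2$. Take $A,B,\rho$ from Proposition \ref{prop:far}(i), so that $\rho/\sqrt d\to\infty$, and let $U=(B\cap\{\sigma\ge-\rho/2\})^\uparrow$. Under both $\mu_A$ and $\lambda$, the variable $\sigma$ has mean $0$ and variance $d/12$. Hence $\mu_A(U)\to1$, while $U\subseteq B_\rho\cup\{\sigma>\rho/2\}$ gives $\lambda(U)\to0$.
\end{proof}

The upper bound does not depend on the marginals being uniform.

\begin{corollary}\label{cor:general}
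Let $Z_1,\dots,Z_d$ be $k$-wise independent real random variables, $1\le k<d$, and let $Z_1',\dots,Z_d'$ be independent with the same univariate distributions. For every Borel function $\Phi:\mathbb R^d\to\mathbb R$ that is nondecreasing in each variable,
$$
\sup_{u\in\mathbb R}\big|\PP(\Phi(\mathbf Z)\le u)-\PP(\Phi(\mathbf Z')\le u)\big|\le C\Big(\frac1{\sqrt d}+\frac{(d-k)^2}{d^{3/2}}\log\frac{ed}{d-k}\Big).
$$
\end{corollary}

\begin{proof}
Let $F_i$ be the distribution function of $Z_i$ and $F_i^{-1}$ its quantile function. Let $V_1,\dots,V_d$ be independent uniform variables, independent of $\mathbf Z$. The distributional transform $X_i=F_i(Z_i-)+V_i(F_i(Z_i)-F_i(Z_i-))$ is uniform on $[0,1]$ and satisfies $Z_i=F_i^{-1}(X_i)$ almost surely, see \cite{Ru}. The $X_i$ are $k$-wise independent. Apply Theorem \ref{thm:mono} to the increasing set
$$
\big\{\bx\in(0,1)^d:\Phi(F_1^{-1}(x_1),\dots,F_d^{-1}(x_d))>u\big\}\cup\{\bx:\max_ix_i=1\}. \qedhere
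$$
\end{proof}

So for $d-k=o(d^{3/4}/\sqrt{\log d})$, every limit theorem in distribution for a real-valued monotone statistic of $d$ independent variables remains valid under $k$-wise independence. By Theorem \ref{thm:mono}, the exponent $\frac34$ cannot be increased.

\begin{remark}\label{rem:log}
We do not know whether the factor $\log(e/\delta)$ in the upper bounds is necessary. In Theorem \ref{thm:coupling} it is tied to a question about codes. Let $r\ge\sqrt d$, let $q$ be a prime power between $10/\delta$ and $20/\delta$, and take a linear code in $\mathbb F_q^d$ of dimension $\kappa$ and minimum distance greater than $k$. A uniformly chosen word of the dual code has $k$-wise independent uniform entries. It defines a checkerboard copula in $\kc$ whose support $B$ consists of $q^{d-\kappa}$ cubes of side $1/q$, so that $\lambda(B^u)\le q^{-\kappa}e^{2qdu}$ for $u>0$. Theorem \ref{thm:coupling} with $t=1$ therefore gives
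$$
\kappa\log q\le Cr\log(e/\delta),
$$
which has the same order as the Singleton bound $\kappa\le r$. For large $d$, the Gilbert--Varshamov bound provides codes with $\kappa\log q\ge cr$. Removing the logarithm from Theorem \ref{thm:coupling} would thus show that the Gilbert--Varshamov dimension is optimal up to a constant factor for linear codes throughout this range. We are not aware of a proof of that statement.
\end{remark}

\end{document}
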